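\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,parskip}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{\textbf{Deep Stable neural networks under joint growth:\\ functional limits, sharp rates and logarithmic depth}}
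\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinitely wide limit of a deep neural network (NN) with Stable-distributed parameters is well understood for sub-linear activation functions. For asymptotically linear and super-linear ones, Bordino, Favaro and Fortini considered a single input and widths that grow one at a time, leaving open the joint growth of the widths, multiple inputs and convergence rates. We prove a limit theorem for all three classes, for any number of inputs, for widths that grow at arbitrary relative speeds, and for symmetric parameters in the normal domain of attraction of Stable laws. Under a H\"older condition the convergence holds in the space of continuous functions. For linear and super-linear activation functions and a common stability index $\alpha$, the limit is an additive function of the $d$ input coordinates, with only $2d+1$ random coefficients at any depth. In the linear case, which includes the ReLU, we bound the approximation error by a constant times $L/\log n$, where $L$ is the depth and $n$ the width. We show that this order is optimal, find the limit when $L$ is proportional to $\log n$, and prove that the non-additive part of the NN, multiplied by $(\log n)^{1/\alpha}$, converges to a Stable process.
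\end{abstract}

\section{Introduction}

Randomly initialized neural networks (NNs) are often studied through their infinitely wide limits. Let: i) $x\in\R^d$ be the input; ii) $\tau:\R\to\R$ be the activation function; iii) $n_1,\dots,n_L$ be the widths of the hidden layers; iv) $w^{(l)}_{i,j}$ and $b^{(l)}_i$ be independent weights and biases. For $\sigma_w>0$, $\sigma_b\ge0$ and $i\geq1$, put
\begin{equation}\label{eq:nn}
\begin{aligned}
g^{(1)}_i(x)&=\sigma_b b^{(0)}_i+\sigma_w\sum_{j=1}^d w^{(0)}_{i,j}x_j,\\
g^{(l+1)}_i(x)&=\sigma_b b^{(l)}_i+\sigma_w\,\nu_l(n_l)^{-1/\alpha_l}\sum_{j=1}^{n_l}w^{(l)}_{i,j}\,\tau\big(g^{(l)}_j(x)\big),\qquad l=1,\dots,L,
\end{aligned}
\end{equation}
where $\alpha_l$ is the stability index of the parameters with superscript $l$, and $\nu_l$ is a scaling sequence. The output is $f=g_1^{(L+1)}$. For Gaussian parameters, with $\alpha_l=2$ and $\nu_l(n)=n$, the output converges to a Gaussian process \citep{Neal,Matthews}. The limit is the same under a ``sequential growth'' of the widths, one layer at a time, and under their ``joint growth''.

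Stable parameters were proposed by \citet{Neal} because single hidden units then remain visible in the limit; see also \citet{DerLee}. \citet{FFP20,FFP23} obtained the Stable limit under joint growth, with convergence rates, for sub-linear activation functions. \citet{Jung} allowed weights in the domain of attraction of a Stable law, for activation functions that are bounded or satisfy uniform integrability conditions. \citet{Soto} proved convergence in fractional Sobolev spaces, again in the sub-linear case. All these results need $|\tau(g^{(l)}_j(x))|^{\alpha_l}$ to be integrable. With a common index $\alpha<2$, this fails for the ReLU.

\citet{BFF} went beyond integrability by means of a generalized central limit theorem (CLT). They treated asymptotically linear and super-linear activation functions, for one input and under sequential growth. They asked for an extension to several inputs, and conjectured that joint growth gives the same limits, at a rate that depends on the depth. \citet{FFP24} dealt with several inputs for a shallow ReLU NN, and also posed the joint growth of deep ReLU NNs as an open problem. To our knowledge, these questions have not been answered since.

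\subsection{Our contributions}

For $\gamma>0$, let $E(\gamma)$ be the class of continuous functions $\tau$ for which the limits $c_\pm=\lim_{r\to+\infty}r^{-\gamma}\tau(\pm r)$ exist in $\R$. With $z_\pm=\max(\pm z,0)$, define
\[
\varphi(z)=c_+z_+^\gamma+c_-z_-^\gamma,\qquad c_\tau=\tfrac12\big(|c_+|^{\alpha/\gamma}+|c_-|^{\alpha/\gamma}\big),
\]
where $c_\tau$ is used only when all indices equal $\alpha$. No monotonicity is required, and $c_\pm$ may vanish. Hence the classes $E(\gamma)$ cover the classes $E_1$, $E_2$ and $E_3$ of \citet{BFF}. We prove the following.

\begin{enumerate}
\item[i)] The NN converges as $\min_l n_l\to+\infty$, for every $\tau\in E(\gamma)$ and any number of inputs. The parameters need only be symmetric with Stable-like tails, and the index may depend on the layer. Joint and sequential growth give the same limit. Under a H\"older condition on $\tau$, the convergence holds in $C(\R^d)$ (Theorem \ref{thm:deep}).
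\item[ii)] For $\alpha$-Stable parameters and $\gamma\ge1$, the limit is explicit and additive in $x_1,\dots,x_d$ (Corollary \ref{cor:explicit}). The formula also corrects the limiting scales given by \citet{BFF}.
\item[iii)] For $\gamma=1$, and $\tau-\varphi$ of polynomially sub-linear growth, the error is at most a constant times $\Delta=\sum_l1/\log n_l$ (Theorem \ref{thm:rate}). For the ReLU without biases, the total variation distance from the family of symmetric $\alpha$-Stable laws has exact order $\min(1,\Delta)$, and a new limit appears when $\Delta$ tends to a positive constant (Theorem \ref{thm:depth}). With equal widths, the Stable approximation is therefore valid if and only if $L=o(\log n)$. The corresponding scale for Gaussian NNs is $L\asymp n$ \citep{HaninNica}.
\item[iv)] In the setting of iii), the interactions between input coordinates have size $(\log n)^{-1/\alpha}$, and on that scale they converge to a Stable process (Theorem \ref{thm:second}).
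\end{enumerate}

We follow \citet{FFP23} and \citet{Jung} in arguing by induction on the conditional law of a hidden unit given the earlier layers. Without integrability, the next layer depends on the far tail of this random law, which weak convergence does not control in general. Our main tool is a form of the classical ``one big jump'' principle that is uniform over all the conditional laws that can occur.

\subsection{Organization of the paper}

Section \ref{sec:main} treats, in this order, a single layer, deep NNs under joint growth, rates and growing depth, and some examples. Section \ref{sec:disc} discusses what remains open. Two auxiliary proofs are in the Appendix.

\section{Main results}\label{sec:main}

From now on, all stability indices belong to $(0,2)$. We write $a\simeq b$ if $a/b\to1$, and $|\cdot|$ for the Euclidean norm. The letter $K$ denotes a finite constant that may change from line to line. A function $F$ is $\alpha$-homogeneous if $F(rv)=r^\alpha F(v)$ for $r\ge0$.

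The law $S_\alpha(\sigma)$ has characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. The letter $Z$, with or without subscripts, denotes independent $S_\alpha(1)$ random variables (RVs). Recall that $Z$ is a scale mixture of centered Gaussian RVs, and that $\PP(|Z|>r)\simeq C_\alpha r^{-\alpha}$ with $C_\alpha=(\int_0^\infty u^{-\alpha}\sin u\,du)^{-1}$ \citep[Proposition 1.3.1 and Property 1.2.15]{ST}. Let $D_\alpha$ be the set of symmetric laws on $\R$ with this same tail behaviour. If $w$ has law in $D_\alpha$, then
\begin{equation}\label{eq:tails}
\PP(|w|>u)\le Ku^{-\alpha},\qquad \E[w^2;|w|\le u]\le Ku^{2-\alpha}\qquad\text{for all }u>0,
\end{equation}
and $\E e^{\ii sw}=\exp\{-|s|^\alpha(1+o(1))\}$ as $s\to0$ \citep{Pitman}.

Let $U_1<U_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. We use the LePage series \citep[Theorem 1.4.2]{ST}: if $\Theta_i$ are iid, symmetric, bounded real RVs, independent of $(U_i)$, then $\sum_iU_i^{-1/\alpha}\Theta_i$ converges almost surely and has law $S_\alpha((\E|\Theta_1|^\alpha/C_\alpha)^{1/\alpha})$.

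We arrange $k$ inputs as the columns of a $d\times k$ matrix $\bX$, with rows $\bx_1,\dots,\bx_d\in\R^k$. A function of the input is identified with the vector of its $k$ values. Real functions act on vectors coordinatewise, and $\one=(1,\dots,1)$.

\subsection{Shallow Stable NNs: large-width asymptotics for one layer}

For $\pi\in D_\alpha$ and $M>0$, consider the laws of finite sums $\sum_jw_jv_j$, where the $w_j$ are iid as $\pi$ and the vectors $v_j\in\R^k$ satisfy $\sum_j|v_j|^\alpha\le M$. Let $\cP_\pi(M)$ be the weak closure of this set of laws. Put $[v]=\frac12|v|^\alpha(\delta_{v/|v|}+\delta_{-v/|v|})$, with $[0]=0$.

\begin{lemma}[Uniform tail behaviour]\label{lem:tail}
\leavevmode
\begin{enumerate}
\item[i)] Every $\mu\in\cP_\pi(M)$ satisfies $\mu(|y|>r)\le KMr^{-\alpha}$, with $K$ depending only on $\pi$. In particular, $\cP_\pi(M)$ is compact.
\item[ii)] There is a unique map $\mu\mapsto\Gamma_\mu$ from $\cP_\pi(M)$ to the finite symmetric measures on the unit sphere with the following property. If $\mu_n\to\mu$ in $\cP_\pi(M)$ and $r_n\to+\infty$, then, weakly on $\{|y|>a\}$ for every $a>0$,
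\[
r_n^\alpha\mu_n(r_n\,\cdot)\longrightarrow\Lambda_\mu:=C_\alpha\int\!\!\int_0^\infty\delta_{us}\,\alpha u^{-\alpha-1}du\,\Gamma_\mu(ds).
\]
This map is continuous, and $\Gamma_\mu=\sum_j[v_j]$ when $\mu$ is the law of $\sum_jw_jv_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of a finite sum, and set $T_j=w_jv_j/r$. Given $\varepsilon>0$, call $T_j$ large if $|T_j|>\varepsilon$. By (\ref{eq:tails}),
\[
p_*:=\sum_j\PP(|T_j|>\varepsilon)\le KM(\varepsilon r)^{-\alpha},\qquad q_*:=\sum_j\E[|T_j|^2;|T_j|\le\varepsilon]\le KM\varepsilon^{2-\alpha}r^{-\alpha}.
\]
The truncated terms are independent and centered. Taking $\varepsilon=1$ gives $\mu(|y|>r)\le p_*+q_*$. The resulting bound passes to the closure by the portmanteau theorem, which proves i).

Let $h$ be $1$-Lipschitz, with $|h|\le1$ and $h=0$ on $\{|y|\le a\}$, and take $\varepsilon<a$. Then
\[
\E\Big|h\Big(\sum_jT_j\Big)-\sum_jh(T_j)\Big|\le a^{-2}q_*+p_*\sqrt{q_*}+2p_*^2 .
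\]
To see this, let $I$ be the number of large terms. On $\{I=0\}$, use Chebyshev's inequality. If $T_j$ is the only large term, the difference is at most the norm of the sum of the other truncated terms, which is independent of $T_j$. On $\{I\ge2\}$ the difference is at most $1+I\le2I(I-1)$, and $\E[I(I-1)]\le p_*^2$. Letting $r\to+\infty$ and then $\varepsilon\to0$ shows that the left-hand side is $o(r^{-\alpha})$, uniformly over the finite sums.

For $v_j\neq0$, put $R=r/|v_j|\ge rM^{-1/\alpha}$ and $s=v_j/|v_j|$. Then $r^\alpha\E h(T_j)=|v_j|^\alpha R^\alpha\E h(ws/R)$. Since $\pi\in D_\alpha$,
\[
R^\alpha\E h(ws/R)\longrightarrow\frac{C_\alpha}2\int_0^\infty\big(h(us)+h(-us)\big)\alpha u^{-\alpha-1}du\qquad\text{as }R\to+\infty.
\]
This also holds along convergent sequences of unit vectors $s$, so it is uniform in $s$. Summing over $j$, with $\Gamma_\mu=\sum_j[v_j]$, we obtain
\begin{equation}\label{eq:unif}
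\Big|r^\alpha\int h(y/r)\mu(dy)-\int h\,d\Lambda_\mu\Big|\le\epsilon_h(r),
\end{equation}
where $\epsilon_h(r)\to0$ does not depend on $\mu$.

For $\mu$ in the closure, take an approximating sequence of finite sums. Their measures $\Gamma$ have mass at most $M$; let $\Gamma_\mu$ be a weak limit point. Then (\ref{eq:unif}) still holds. It determines every $\int h\,d\Lambda_\mu$, and hence $\Gamma_\mu$. It also exhibits $\mu\mapsto\int h\,d\Lambda_\mu$ as a uniform limit of continuous functions. This gives the continuity of $\Gamma_\mu$, and $r_n^\alpha\int h(y/r_n)\mu_n(dy)\to\int h\,d\Lambda_\mu$. Since $\Lambda_\mu(|y|=a)=0$, ii) follows.
\end{proof}

Now let $\pi\in D_\alpha$, $\pi'\in D_{\alpha'}$ and $\tau\in E(\gamma)$, and let $w'_j$ be iid as $\pi'$. Put $\rho=\gamma\alpha'/\alpha$, and let $\nu$ be any positive sequence such that
\begin{equation}\label{eq:nu}
\nu(n)\simeq n\ \text{ if }\rho<1,\qquad \nu(n)\simeq n\log n\ \text{ if }\rho=1,\qquad \nu(n)\simeq n^\rho\ \text{ if }\rho>1 .
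\end{equation}
For $\mu\in\cP_\pi(M)$, define a law $\Phi(\mu)$ on $\R^k$ as follows.
\begin{itemize}
\item If $\rho<1$, its characteristic function is $\exp\{-\int|\langle t,\tau(y)\rangle|^{\alpha'}\mu(dy)\}$.
\item If $\rho=1$, its characteristic function is $\exp\{-C_\alpha\int|\langle t,\varphi(s)\rangle|^{\alpha'}\Gamma_\mu(ds)\}$.
\item If $\rho>1$, it is random. Take a Poisson process $(P_i)$ with intensity $\Lambda_\mu$, independent of $(w_i')$. Then $\Phi(\mu)$ is the conditional law of $\sum_iw'_i\varphi(P_i)$ given $(P_i)$.
\end{itemize}
In the next theorem the law of the hidden units may change with the width, which is what joint growth requires. The width $n$ may run through any sequence of integers tending to infinity.

\begin{theorem}[One layer, $\tau\in E(\gamma)$]\label{thm:layer}
Let $\mu_n\to\mu$ in $\cP_\pi(M)$, and let $Y_{n,1},\dots,Y_{n,n}$ be iid as $\mu_n$ and independent of $(w_j')$. Put $v_{n,j}=\nu(n)^{-1/\alpha'}\tau(Y_{n,j})$, and let $\mu'_n$ be the conditional law of $\sum_{j\le n}w'_jv_{n,j}$ given the $Y_{n,j}$. Then the RVs $\sum_j|v_{n,j}|^{\alpha'}$ are tight, and $\mu'_n\dto\Phi(\mu)$ as random probability measures.
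\end{theorem}

\begin{proof}
Since $\tau\in E(\gamma)$, we have $|\tau(y)|\le K(1+|y|^\gamma)$, and $r^{-\gamma}\tau(ry)\to\varphi(y)$ locally uniformly as $r\to+\infty$.

Suppose first that $\rho\le1$. Let $F\ge0$ be continuous and $\alpha'$-homogeneous, and set $W_{n,j}=F(\tau(Y_{n,j}))$. Lemma \ref{lem:tail} gives $\PP(W_{n,1}>u)\le Ku^{-1/\rho}$. Hence $n\PP(W_{n,1}>\varepsilon\nu(n))\to0$ for every $\varepsilon>0$, and $\max_jF(v_{n,j})\to0$ in probability.

If $\rho<1$, the $W_{n,1}$ converge in distribution and are bounded in $L^p$ for some $p>1$. By the weak law of large numbers for uniformly integrable arrays, $\sum_jF(v_{n,j})\to\int F(\tau(y))\mu(dy)$ in probability.

If $\rho=1$, put $u=r^\alpha$, so that $\{W_{n,1}>u\}=\{F(r^{-\gamma}\tau(Y_{n,1}))>1\}$. The functions $y\mapsto F(r^{-\gamma}\tau(ry))$ converge locally uniformly to the $\alpha$-homogeneous function $F\circ\varphi$. They are therefore eventually smaller than $1$ on a fixed ball around the origin. Moreover, $\Lambda_\mu(F\circ\varphi=1)=0$. By Lemma \ref{lem:tail} ii) and the extended continuous mapping theorem,
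\[
u\,\PP(W_{n,1}>u)\longrightarrow\Lambda_\mu(F\circ\varphi>1)=C_\alpha\int F(\varphi(s))\Gamma_\mu(ds)=:c
\]
as $n$ and $u$ tend to infinity in any manner. Integrating the tail,
\[
\E[W_{n,1}\wedge\nu(n)]=(c+o(1))\log n,\qquad \E[(W_{n,1}\wedge\nu(n))^2]\le K\nu(n).
\]
With probability tending to one no term is truncated, and $n/\nu(n)\to0$. Chebyshev's inequality then gives $\sum_jF(v_{n,j})\to c$ in probability.

In both cases, $F=|\cdot|^{\alpha'}$ gives the tightness claim and $\max_j|v_{n,j}|\to0$ in probability. So the characteristic function of $\mu'_n$ is $\exp\{-(1+o_\PP(1))\sum_j|\langle t,v_{n,j}\rangle|^{\alpha'}\}$, and it converges in probability to that of $\Phi(\mu)$ at each $t$. With probability close to one, $\mu'_n$ lies in a fixed compact set $\cP_{\pi'}(M')$. On a compact set of laws, the values of the characteristic function generate the weak topology. Hence $\mu'_n\to\Phi(\mu)$ in probability.

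Suppose now that $\rho>1$. Put $r_n=\nu(n)^{1/(\gamma\alpha')}$, so that $r_n^\alpha\simeq n$ and $v_{n,j}=r_n^{-\gamma}\tau(Y_{n,j})$. Fix $a>0$. By Lemma \ref{lem:tail} ii), the points $Y_{n,j}/r_n$ in $\{|y|>a\}$ converge in distribution to the finitely many points $P_i$ in that set. The corresponding $v_{n,j}$ converge with them to the $\varphi(P_i)$. This proves both claims for the sums restricted to these points. For the other points, Lemma \ref{lem:tail} i) and the form of $\Lambda_\mu$ give
\[
\E\sum_{j:|Y_{n,j}|\le ar_n}|v_{n,j}|^{\alpha'}\le K\big(n^{1-\rho}+a^{(\rho-1)\alpha}\big),\qquad \E\sum_{i:|P_i|\le a}|\varphi(P_i)|^{\alpha'}\le Ka^{(\rho-1)\alpha}.
\]
By Lemma \ref{lem:tail} i) for $\pi'$, terms with $\sum|v_j|^{\alpha'}\le\varepsilon$ have a sum that exceeds $(K\varepsilon)^{1/(1+\alpha')}$ in norm with probability at most that same number. Thus the series defining $\Phi(\mu)$ converges, and the omitted terms change the conditional laws by a Prokhorov distance that is small in probability. Letting $n\to+\infty$ and then $a\to0$ completes the proof.
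\end{proof}

\subsection{Deep Stable NNs: large-width asymptotics under joint growth}

Consider the NN (\ref{eq:nn}) with $\tau\in E(\gamma)$. Assume that the parameters with superscript $l$ have law $\pi_l\in D_{\alpha_l}$, for $l=0,\dots,L$. For $l\ge1$, let $\rho_l=\gamma\alpha_l/\alpha_{l-1}$, let $\nu_l$ satisfy (\ref{eq:nu}) with $\rho=\rho_l$, and let $\Phi_l$ be the map $\Phi$ for the pair $(\pi_{l-1},\pi_l)$.

Define a Markov chain of laws on $\R^k$. Let $\mu^{(1)}$ be the law of $g_1^{(1)}(\bX)$. Given $\mu^{(l)}$, form $\Phi_l(\mu^{(l)})$, using a new Poisson process if $\rho_l>1$. Then let $\mu^{(l+1)}$ be the law of $\sigma_bb\one+\sigma_wY$, where $b\sim\pi_l$ and $Y\sim\Phi_l(\mu^{(l)})$ are independent. The chain is deterministic if every $\rho_l\le1$.

\begin{theorem}[Deep Stable NN, joint growth, $\tau\in E(\gamma)$]\label{thm:deep}
Fix $L$, and let $\min_ln_l\to+\infty$.
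\begin{enumerate}
\item[i)] For every $\bX$, the chain is well defined, and $(g^{(L+1)}_i(\bX))_{i\ge1}$ converges in distribution to a sequence that is conditionally iid with law $\mu^{(L+1)}$. Sequential growth gives the same limit.
\item[ii)] Suppose in addition that, for some $0<\theta\le\min(1,\gamma)$ and all $z,z'\in\R$,
\begin{equation}\label{eq:holder}
|\tau(z)-\tau(z')|\le K|z-z'|^\theta(1+|z|+|z'|)^{\gamma-\theta}.
\end{equation}
Then $f$ converges in distribution in $C(\R^d)$, with the topology of locally uniform convergence.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\bn=(n_1,\dots,n_L)$, and let $\cG_l$ be generated by the parameters with superscript at most $l-2$. Regarding the bias as a weight with index $j=0$, we have
\begin{equation}\label{eq:rep}
g^{(l)}_i=\sum_{j\geq0}w^{(l-1)}_{i,j}v^{(l)}_j,\qquad v_0^{(l)}=\sigma_b\one,\quad v_j^{(1)}=\sigma_w\bx_j,\quad v^{(l+1)}_j=\frac{\sigma_w\tau(g_j^{(l)})}{\nu_l(n_l)^{1/\alpha_l}}.
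\end{equation}
The sum is finite, and the $v_j^{(l)}$ are $\cG_l$-measurable. Given $\cG_l$, the $g_i^{(l)}(\bX)$ are therefore iid with a law $\mu^{(l)}_\bn\in\cP_{\pi_{l-1}}(M_\bn^{(l)})$, where $M^{(l)}_\bn=\sum_j|v_j^{(l)}|^{\alpha_{l-1}}$.

Fix a sequence of width vectors. We prove by induction that $M_\bn^{(l)}$ is tight and $\mu_\bn^{(l)}\dto\mu^{(l)}$. This is trivial for $l=1$; assume it for $l$. Every subsequence has a further subsequence along which $(\mu^{(l)}_\bn,M^{(l)}_\bn)$ converges in distribution, and Skorokhod's theorem gives versions that converge almost surely. For almost every outcome, $M=\sup_\bn M_\bn^{(l)}$ is then finite, and $\mu_\bn^{(l)}\to\mu^{(l)}$ in $\cP_{\pi_{l-1}}(M)$. In particular, $\Phi_l(\mu^{(l)})$ is defined.

The conditional law of $(\mu_\bn^{(l+1)},M_\bn^{(l+1)})$ given $\cG_l$ depends only on $\mu_\bn^{(l)}$ and $n_l$. We may thus apply Theorem \ref{thm:layer} for each outcome. For bounded continuous $H$ it gives, almost surely,
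\[
\E[H(\mu_\bn^{(l+1)})\mid\mu_\bn^{(l)}]\to\E[H(\mu^{(l+1)})\mid\mu^{(l)}],\qquad \lim_{R\to+\infty}\sup_\bn\PP(M_\bn^{(l+1)}>R\mid\mu_\bn^{(l)})=0 .
\]
Dominated convergence proves both claims for $l+1$ along the subsequence, and hence along the whole sequence. Convergence of the units follows by taking $H(\mu)=\prod_{i\le q}\int h_i\,d\mu$, with $h_i$ bounded and continuous.

For sequential growth, note that when $n_{l+1},\dots,n_L$ are fixed, the outputs are continuous functions of finitely many units of layer $l+1$ and of independent parameters. A joint limit equals the iterated limit whenever the inner limits exist. Applying this successively at depths $1,\dots,L$ proves the last claim of i). Part ii) follows from i) and the tightness established in Lemma \ref{lem:tight}.
\end{proof}

Write $f_\infty$ for the limiting output. For Stable parameters and $\gamma\ge1$, the recursion can be solved. If $\gamma=1$, put $A=1$ and $\kappa=1$. If $\gamma>1$, put $A=\sum_iU_i^{-\gamma}$ and $\kappa=\int_0^\infty(1-e^{-u^{-\gamma}})du$. In both cases $\E e^{-sA}=\exp\{-\kappa s^{1/\gamma}\}$. Define finite lists of functions of $x$ by $\cV_1=(\sigma_b,\sigma_wx_1,\dots,\sigma_wx_d)$ and
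\[
\cV_{l+1}=(\sigma_b)\cup\Big(\sigma_w(C_\alpha/2)^{\gamma/\alpha}A_{l,v,\pm}^{1/\alpha}\,\varphi(\pm v):\ v\in\cV_l,\ \text{both signs}\Big),
\]
where the $A_{l,v,\pm}$ are independent copies of $A$.

\begin{corollary}[Deep Stable NN, $\gamma\ge1$]\label{cor:explicit}
Let $\pi_l=S_\alpha(1)$ for all $l$, and let $\gamma\ge1$. Then $f_\infty$ is distributed as $\sum_{v\in\cV_{L+1}}Z_vv$. Consequently,
\begin{equation}\label{eq:additive}
f_\infty(x)=B_0+\sum_{j=1}^d\Big(B_j^+(x_j)_+^{\gamma^L}+B_j^-(x_j)_-^{\gamma^L}\Big),
\end{equation}
where $B_0,(B_1^+,B_1^-),\dots,(B_d^+,B_d^-)$ are independent. Moreover,
\begin{equation}\label{eq:cf}
\E e^{\ii\langle t,f_\infty(\bX)\rangle}=\exp\Big\{-\sum_{q=0}^LF_q(\sigma_b\one)-\sum_{j=1}^dF_L(\sigma_w\bx_j)\Big\},
\end{equation}
where $F_0(v)=|\langle t,v\rangle|^\alpha$ and $F_{q+1}(v)=\frac12\kappa C_\alpha\sum_\pm F_q(\sigma_w\varphi(\pm v))^{1/\gamma}$.
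\end{corollary}

\begin{proof}
We show by induction that $\mu^{(l)}$ can be realized as the conditional law of $\sum_{v\in\cV_l}Z_vv$ given $\cV_l$. If this holds for $l$, then $\Gamma_{\mu^{(l)}}=\sum_{v\in\cV_l}[v]$. For $\gamma=1$, substituting into the definition of $\Phi$ gives the claim for $l+1$. For $\gamma>1$, the Poisson process with intensity $\Lambda_{\mu^{(l)}}$ is the superposition, over $v$ and the sign, of independent copies of $(\pm(C_\alpha/(2U_i))^{1/\alpha}v)_{i\ge1}$. Each contributes $(C_\alpha/2)^{\gamma/\alpha}\varphi(\pm v)\sum_iZ_iU_i^{-\gamma/\alpha}$, and the last sum is conditionally $S_\alpha(A^{1/\alpha})$. This gives the claim again.

The descendants of a constant are constants. The descendants of $\sigma_wx_j$ in $\cV_{L+1}$ are $\gamma^L$-homogeneous functions of $x_j$ alone. Different families use different RVs $A$ and $Z$, which proves (\ref{eq:additive}). Finally, each $F_q$ is $\alpha$-homogeneous in $v$, so the Laplace transform of $A$ gives
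\[
\E\Big[\exp\Big\{-\sum_{v\in\cV_{l+1}}F_q(v)\Big\}\,\Big|\,\cV_l\Big]=\exp\Big\{-F_q(\sigma_b\one)-\sum_{v\in\cV_l}F_{q+1}(v)\Big\}.
\]
Iterating from $l=L$ down to $l=1$ yields (\ref{eq:cf}).
\end{proof}

Thus joint and sequential growth agree, as \citet{BFF} conjectured. Their description of the common limit, however, needs two amendments.

First, for $\gamma=1$ and one input, (\ref{eq:cf}) gives $f_\infty(x)\sim S_\alpha(m_{L+1}^{1/\alpha})$, where $m_1=\sigma_b^\alpha+\sigma_w^\alpha\sum_j|x_j|^\alpha$ and $m_{l+1}=\sigma_b^\alpha+c_\tau C_\alpha\sigma_w^\alpha m_l$. Their Theorem 2.7 has $\alpha C_\alpha$ in place of $C_\alpha$. The difference arises because, for a tail of order $z^{-\alpha}\log z$, the normalization in the generalized CLT involves $\log(n^{1/\alpha})$ rather than $\log n$. Our constant agrees with the shallow ReLU limit of \citet{FFP24}, from whose spectral measure one can also read off (\ref{eq:additive}) in that case.

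Second, for $\gamma>1$ and $c_\tau>0$, the scaling is $n^{-\gamma/\alpha}$ at every layer. Since $F_q$ is $(\alpha/\gamma^q)$-homogeneous in $t$, the limit without biases is an $(\alpha/\gamma^L)$-Stable process, which confirms the index in their Theorem 2.8. But the units of a layer share the RVs $A_{l,v,\pm}$ and remain dependent in the limit. The scale is therefore given by (\ref{eq:cf}), and not by iterating the shallow result for iid units. Limits directed by a Markov chain of random objects were found earlier in different, conditionally Gaussian, models \citep{Lee,Loria}.

\subsection{Deep Stable NNs: convergence rates and growing depth}\label{sec:rates}

Throughout this subsection, all parameters are $S_\alpha(1)$, all $n_l\ge3$, and $\tau\in E(1)$ satisfies
\[
c_\tau>0,\qquad |\tau(z)-\varphi(z)|\le K(1+|z|^\beta)\quad\text{for some }\beta\in[0,1).
\]
Unless stated otherwise, every layer uses the scaling $\nu(n)=n\log(n\log n)$, which satisfies (\ref{eq:nu}). We set
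\[
\Delta=\sum_{l=1}^L\frac1{\log n_l},\qquad \lambda=c_\tau C_\alpha\sigma_w^\alpha .
\]
The second logarithm in $\nu$ is needed for the following lemma, which is proved in the Appendix.

\begin{lemma}[Normalized sums with tail $1/u$]\label{lem:xi}
Let $Y\ge0$ satisfy $u\PP(Y>u)\to1$ and $\int_1^\infty|\PP(Y>u)-1/u|\,du<\infty$, so that $b_Y=\lim_{u\to+\infty}(\E[Y;Y\le u]-\log u)$ exists. Let $\xi_n=\nu(n)^{-1}\sum_{j\le n}Y_j$, with $Y_j$ iid as $Y$. Let $H:[0,\infty)\to\mathbb{C}$ be bounded, and twice continuously differentiable on $(0,\infty)$. Then, with $K$ depending only on the law of $Y$,
\begin{gather}
|\E H(\xi_n)-H(1)|\le\frac K{\log n}\Big(\sup|H|+|H'(1)|+\sup_{[1/2,3/2]}|H''|\Big),\label{eq:xi1}\\
(\log n)\big(\E H(\xi_n)-H(1)\big)\to b_YH'(1)+\int_0^\infty\big(H(1+y)-H(1)-yH'(1)1_{y\le1}\big)\frac{dy}{y^2}.\label{eq:xi2}
\end{gather}
\end{lemma}

Put $\bar\alpha=\min(\alpha,1)$. Let $\cF$ be the set of $\alpha$-homogeneous $F:\R^k\to[0,\infty)$ for which the best constant $\|F\|$ in
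\[
|F(u)-F(v)|\le\|F\|\,|u-v|^{\bar\alpha}(|u|+|v|)^{\alpha-\bar\alpha}
\]
is finite. It contains $F^t(v)=|\langle t,v\rangle|^\alpha$, with $\|F^t\|\le2|t|^\alpha$. It also contains $N(v)=\sum_{i\le k}|v_i|^\alpha$, with $\|N\|\le2k$. Note that $F(v)\le\|F\||v|^\alpha\le\|F\|N(v)$. Define
\[
QF(v)=\tfrac12C_\alpha\sigma_w^\alpha\big(F(\varphi(v))+F(\varphi(-v))\big).
\]
Then $QN=\lambda N$, and the function $F_q$ in (\ref{eq:cf}) is $Q^qF^t$. We also have
\begin{equation}\label{eq:Q}
\|Q^qF\|\le2\lambda^q\|F\|\qquad\text{for all }q\ge0.
\end{equation}
Indeed, $Q^qF=(C_\alpha\sigma_w^\alpha/2)^q\sum_\psi F\circ\psi$, where $\psi$ runs over the $2^q$ compositions of the real maps $\varphi(\pm\,\cdot)$. Each $\psi$ is $1$-homogeneous, with Lipschitz constant $\max_\pm|\psi(\pm1)|$. Hence $\|F\circ\psi\|\le(|\psi(1)|^\alpha+|\psi(-1)|^\alpha)\|F\|$. Finally, $\sum_\psi|\psi(1)|^\alpha=\sum_\psi|\psi(-1)|^\alpha=(2c_\tau)^q$.

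The next lemma is a quantitative counterpart of Lemma \ref{lem:tail}. Let $V$ be a Pareto RV, with $\PP(V>u)=1/u$ for $u\ge1$.

\begin{lemma}[Coupling with a Pareto RV]\label{lem:coupling}
Let $g=\sum_jZ_jv_j$ be a finite sum, and let $F\in\cF$. Put $M=\sum_j|v_j|^\alpha$ and $s=\sum_jQF(v_j)$. Put $M_*=\|F\|M$ if $\tau=\varphi$, and $M_*=\|F\|(1+M)$ otherwise. There are $p>1$ and $K$, depending only on $\alpha,\tau,k,\sigma_w$, such that:
\begin{enumerate}
\item[i)] on a suitable probability space, $\sigma_w^\alpha F(\tau(g))=J/U_1+D$, where $J$ is independent of $U_1$, $0\le J\le KM_*$, $\E J=s$ and $\|D\|_{L^p}\le KM_*$;
\item[ii)] there is a coupling for which $\E|\sigma_w^\alpha F(\tau(g))-sV|\le KM_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $M>0$. Let $\Theta_i$ be iid with law $M^{-1}\sum_j[v_j]$. Applying the LePage series to linear functionals, we may take $g=(C_\alpha M)^{1/\alpha}\sum_iU_i^{-1/\alpha}\Theta_i$. Write $g=g'+g''$, where $g'$ is the first term of the series.

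For $p_1<\alpha$, both $g$ and $g'$ have $L^{p_1}$ norm at most $KM^{1/\alpha}$. For $\alpha<p_2<\min(2,2\alpha)$, the remainder $g''$ has $L^{p_2}$ norm at most $KM^{1/\alpha}$. To check the latter, fix an integer $i_0>2/\alpha$. Jensen's inequality, first applied conditionally on $(U_i)$, gives
\[
\E\Big|\sum_{i\ge2}U_i^{-1/\alpha}\Theta_i\Big|^{p_2}\le\E\Big(\sum_{i\ge2}U_i^{-2/\alpha}\Big)^{p_2/2}\le\sum_{i=2}^{i_0}\E U_i^{-p_2/\alpha}+\Big(\sum_{i>i_0}\E U_i^{-2/\alpha}\Big)^{p_2/2}.
\]
This is finite, since $\E U_i^{-a}$ is finite for $i>a$ and is $O(i^{-a})$.

Set $J=\sigma_w^\alpha C_\alpha MF(\varphi(\Theta_1))$. It has the stated properties, and $J/U_1=\sigma_w^\alpha F(\varphi(g'))$. Since $\varphi$ is Lipschitz, the difference $D$ satisfies
\[
|D|\le K\|F\|\big(1+|g|^\beta+|g''|\big)^{\bar\alpha}\big(1+|g'|+|g''|\big)^{\alpha-\bar\alpha}.
\]
Choose $p_2$ with $\beta p_2<\alpha$, and then $p_1$ so close to $\alpha$ that $1/p:=\bar\alpha/p_2+(\alpha-\bar\alpha)/p_1<1$. H\"older's inequality gives $\|D\|_{L^p}\le K\|F\|(1+M)$. If $\tau=\varphi$, the terms $1$ and $|g|^\beta$ are absent, and the bound is $K\|F\|M$. This proves i).

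Since $\PP(J/U_1>u)=\E[1-e^{-J/u}]$, we have
\begin{equation}\label{eq:J}
0\le\frac su-\PP(J/U_1>u)\le\frac{\E J^2}{2u^2}.
\end{equation}
Using this for $u\ge KM_*\ge s$, and the trivial bound for smaller $u$, we get $\int_0^\infty|\PP(J/U_1>u)-\PP(sV>u)|\,du\le KM_*$. Replacing $J/U_1$ by $J/U_1+D$ increases the integral by at most $\E|D|$. This integral equals the expected distance under the quantile coupling, which proves ii).
\end{proof}

With the vectors of (\ref{eq:rep}), write $\Sigma_l(F)=\sum_jF(v_j^{(l)})$. Then
\begin{equation}\label{eq:Sigma}
\Sigma_{l+1}(F)=F(\sigma_b\one)+\frac{\sigma_w^\alpha}{\nu(n_l)}\sum_{j=1}^{n_l}F(\tau(g_j^{(l)})),\qquad \E[e^{\ii\langle t,f(\bX)\rangle}\mid\cG_{L+1}]=e^{-\Sigma_{L+1}(F^t)}.
\end{equation}
Put $m_1=\Sigma_1(N)$ and $m_{l+1}=k\sigma_b^\alpha+\lambda m_l$, which for $k=1$ agrees with the earlier definition. We assume $m_1>0$, and abbreviate $m=m_{L+1}$.

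\begin{theorem}[Deep Stable NN, non-asymptotic bound]\label{thm:rate}
For all $L$, all widths and all $t\in\R^k$,
\[
\Big|\E e^{\ii\langle t,\,m^{-1/\alpha}f(\bX)\rangle}-\E e^{\ii\langle t,\,m^{-1/\alpha}f_\infty(\bX)\rangle}\Big|\le K(1+|t|^{2\alpha})\Delta .
\]
For a single input, the total variation distance satisfies
\[
\tv\big(f(x),S_\alpha(m^{1/\alpha})\big)\le K\Delta .
\]
The constant $K$ depends only on $\alpha,\tau,k,\sigma_w$ and, if $\tau\ne\varphi$, on a positive lower bound for $m_1,\dots,m_L$. In particular, it does not depend on $L$ if $\tau=\varphi$, or $\sigma_b>0$, or $\lambda\ge1$.
\end{theorem}

\begin{proof}
For $F\in\cF$ with $\|F\|\le2k$, and $l=1,\dots,L+1$, define the $\cG_l$-measurable RVs
\[
R_l(F)=a_l+\frac{\Sigma_l(Q^{L+1-l}F)}m,\qquad a_l=\frac1m\sum_{q=0}^{L-l}Q^qF(\sigma_b\one).
\]
Thus $R_{L+1}(F)=\Sigma_{L+1}(F)/m$, while $R_1(F)$ is deterministic and $R_1(N)=1$. We claim that, if $h,h',h''$ are continuous and bounded by $1$ on $[0,\infty)$, then
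\begin{equation}\label{eq:main}
|\E h(R_{L+1}(F))-h(R_1(F))|\le K\Delta .
\end{equation}

Fix $l\le L$ and condition on $\cG_l$, on the event $\{R_l(N)\le2\}$. On this event $\lambda^{L+1-l}\Sigma_l(N)/m\le2$. We also always have $\lambda^{L+1-l}/m\le1/m_l$. Apply Lemma \ref{lem:coupling} to the function $Q^{L-l}F$ and the vectors $v_j^{(l)}$. By (\ref{eq:Q}) and the two inequalities just stated, $M_*/m\le K$ and $s/m=\Sigma_l(Q^{L+1-l}F)/m\le K$. By (\ref{eq:Sigma}),
\[
R_{l+1}(F)=a_l+\frac1{m\nu(n_l)}\sum_{j=1}^{n_l}\sigma_w^\alpha(Q^{L-l}F)(\tau(g_j^{(l)})).
\]
Couple the summands, independently, with $sV_1,\dots,sV_{n_l}$, and put $\xi=\nu(n_l)^{-1}\sum_jV_j$. Then
\[
\big|\E[h(R_{l+1}(F))\mid\cG_l]-\E[h(a_l+\xi s/m)\mid\cG_l]\big|\le\frac{Kn_lM_*}{m\nu(n_l)}\le\frac K{\log n_l}.
\]
Now apply (\ref{eq:xi1}) with $Y=V$ and $H(y)=h(a_l+ys/m)$, noting that $H(1)=h(R_l(F))$. We obtain
\[
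\big|\E[h(R_{l+1}(F))\mid\cG_l]-h(R_l(F))\big|\le\frac K{\log n_l}\qquad\text{on }\{R_l(N)\le2\}.
\]
Let $l_*$ be the first $l\le L$ with $R_l(N)>2$, and $l_*=L+1$ if there is none. Summing over $l<l_*$ gives $|\E h(R_{l_*}(F))-h(R_1(F))|\le K\Delta$. Take $F=N$, and a function $h\ge0$ that vanishes at $1$ and is a positive constant on $[2,\infty)$. This gives $\PP(l_*\le L)\le K\Delta$, and (\ref{eq:main}) follows.

For the first assertion, with $t\ne0$, use (\ref{eq:main}) with $F=F^{t/|t|}$ and $h(y)=e^{-|t|^\alpha y}/(1+|t|^{2\alpha})$. The two characteristic functions are identified by (\ref{eq:Sigma}) and (\ref{eq:cf}).

For the second, let $B$ be a Borel set and $h_B(y)=\PP(y^{1/\alpha}Z\in B)$. Then $\PP(m^{-1/\alpha}f(x)\in B)=\E h_B(R_{L+1}(N))$. The first two derivatives of $h_B$ are bounded on $[1/4,\infty)$, uniformly in $B$. This is seen for a Gaussian RV by differentiating its density, and it passes to scale mixtures. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Apply (\ref{eq:main}) to constant multiples of $\chi h_B$ and of $1-\chi$, and use $0\le h_B-\chi h_B\le1-\chi$.
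\end{proof}

The next theorem shows that $\Delta$ cannot be improved. It starts from a product representation that goes back, for linear maps, to \citet{CohenNewman}. \citet{Comets} used it for matrices with positive Stable entries, and found a variance of order $1/\log n$ per factor on the logarithmic scale. The L\'evy measure below also occurs in branching systems with selection \citep{BDMM,Maillard}.

Put $Y=|\varphi(Z)|^\alpha/(c_\tau C_\alpha)$. It satisfies the hypotheses of Lemma \ref{lem:xi}, by the tail behaviour of $Z$ and Lemma \ref{lem:coupling} ii). Let $(\mathcal X_\delta)_{\delta\ge0}$ be the L\'evy process with $\E e^{\ii\omega\mathcal X_\delta}=e^{\delta\Psi(\omega)}$, where
\[
\Psi(\omega)=\ii\omega b_Y+\int_0^\infty\big((1+y)^{\ii\omega}-1-\ii\omega y1_{y\le1}\big)\frac{dy}{y^2}.
\]

\begin{theorem}[Deep Stable NN, sharp rates and growing depth]\label{thm:depth}
Let $\tau=\varphi$ and $\sigma_b=0$, and consider a single input $x\ne0$. In i) and ii), $\asymp$ denotes two-sided bounds with positive constants that do not depend on $L$ or on the widths.
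\begin{enumerate}
\item[i)] We have
\[
\inf_{\sigma>0}\tv\big(f(x),S_\alpha(\sigma)\big)\asymp\tv\big(f(x),S_\alpha(m^{1/\alpha})\big)\asymp\min(1,\Delta).
\]
\item[ii)] If all widths equal $n$, and $\tilde f$ is the NN with the scaling $n\log n$ in place of $\nu(n)$, then
\[
\tv\big(\tilde f(x),S_\alpha(m^{1/\alpha})\big)\asymp\min\Big(1,\frac{L\log\log n}{\log n}\Big).
\]
\item[iii)] If $\min_ln_l\to+\infty$ and $L$ varies so that $\Delta\to\delta\in[0,\infty)$, then $m^{-1/\alpha}f(x)\dto e^{\mathcal X_\delta/\alpha}Z$, with $\mathcal X_\delta$ and $Z$ independent.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\cG_l$, the $g_j^{(l)}(x)$ are iid as $\Sigma_l(N)^{1/\alpha}Z$. By (\ref{eq:Sigma}) and homogeneity, $\Sigma_{l+1}(N)$ is conditionally distributed as $\lambda\Sigma_l(N)\xi_{n_l}$, with $\xi_n$ built from $Y$. Therefore
\begin{equation}\label{eq:prod}
m^{-1/\alpha}f(x)\overset{d}{=}\big(\xi^{(1)}\cdots\xi^{(L)}\big)^{1/\alpha}Z,
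\end{equation}
where all factors are independent and $\xi^{(l)}$ is distributed as $\xi_{n_l}$. Let $H_\omega(y)=y^{\ii\omega}1_{y>0}$. By (\ref{eq:xi2}),
\begin{equation}\label{eq:mellin}
\E H_\omega(\xi_n)=1+\frac{\Psi(\omega)+o(1)}{\log n}.
\end{equation}
Under the hypotheses of iii), it follows that $\E H_\omega(\prod_l\xi^{(l)})\to e^{\delta\Psi(\omega)}$ for every $\omega$. Taking $\omega=0$ shows that the product is positive with probability tending to one. L\'evy's continuity theorem, applied to its logarithm, proves iii).

The upper bound in i) is Theorem \ref{thm:rate}. For the lower bound, fix $\omega>0$ so small that $c_0=|\E H_\omega(|Z|^\alpha)|>0$. We have
\[
\operatorname{Re}\Psi(\omega)=-\int_0^\infty\big(1-\cos(\omega\log(1+y))\big)y^{-2}dy<0.
\]
Also $|\E H_\omega(\xi_n)|<1$ for each $n$, because $\xi_n$ has a density on $(0,\infty)$. By (\ref{eq:mellin}), there is $c>0$ such that $|\E H_\omega(\xi_n)|\le e^{-c/\log n}$ for all $n\ge3$. Hence $|\E H_\omega(|f(x)|^\alpha)|\le c_0e^{-c\Delta}$ by (\ref{eq:prod}), whereas $|\E H_\omega(|\sigma Z|^\alpha)|=c_0$ for every $\sigma>0$. Since $|H_\omega|\le1$, we conclude that $2\tv(f(x),S_\alpha(\sigma))\ge c_0(1-e^{-c\Delta})$.

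For ii), homogeneity gives $\tilde f=e^af$, where
\[
a=\frac L\alpha\log\Big(1+\frac{\log\log n}{\log n}\Big)\asymp\frac{L\log\log n}{\log n}.
\]
Let $d_1$ be the distance in ii), and $d_2=\tv(S_\alpha(e^a),S_\alpha(1))$. Then $d_2\asymp\min(1,a)$: the upper bound follows from the bound on $h_B'$ above, and the lower bound from $d_2\ge\PP(e^{-a}<|Z|\le1)$. Part i) gives $|d_1-d_2|\le K\min(1,\Delta)$. Since the infimum in i) is unchanged when $f$ is rescaled, it also gives $\min(1,\Delta)\le Kd_1$. Hence $d_2\le Kd_1$. Finally, $\Delta\le Ka$ gives $d_1\le Kd_2$.
\end{proof}

In this setting, changing the scaling only multiplies the output by a constant, so by i) no deterministic scaling improves on the order $L/\log n$. If instead $n_1,\dots,n_{L-1}$ tend to infinity first, lower semicontinuity of $\tv$ gives the bound $K/\log n_L$, which does not depend on $L$. This is the difference between joint and sequential growth that \citet{BFF} conjectured.

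We finally describe what is lost in the additive limit (\ref{eq:additive}). With $e_1,\dots,e_d$ the standard basis of $\R^d$, define the non-additive part of $f$ by
\[
f^\perp(x)=f(x)-f(0)-\sum_{j=1}^d\sum_\pm\big(f(\pm e_j)-f(0)\big)(x_j)_\pm .
\]

\begin{theorem}[Deep Stable NN, second order limit]\label{thm:second}
Fix $L$, and let all widths equal $n\to+\infty$. Let $t\in\R^k$ be orthogonal to $\one$ and to all the vectors $(\bx_j)_\pm$. Then
\[
(\log n)^{1/\alpha}\langle t,f(\bX)\rangle\dto S_\alpha(\sigma(t)),\qquad \sigma(t)^\alpha=\sigma_w^\alpha\sum_{l=1}^L\int(Q^{L-l}F^t)(\tau(y))\,\mu^{(l)}(dy)<\infty .
\]
In particular, the finite-dimensional distributions of $(\log n)^{1/\alpha}f^\perp$ converge to those of a symmetric $\alpha$-Stable process.
\end{theorem}

\begin{proof}
Let $\mathcal C$ consist of the multiples of $\one$ and of the vectors $a(\bx_j)_++a'(\bx_j)_-$, with $a,a'\in\R$ and $j\le d$. The function $F^t$ vanishes on $\mathcal C$, and the maps $\varphi(\pm\,\cdot)$ preserve $\mathcal C$. So every $G_l:=Q^{L+1-l}F^t$ vanishes on $\mathcal C$. We prove by induction that $(\log n)\Sigma_l(G_l)\to z_l$ in probability, where
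\[
z_1=0,\qquad z_{l+1}=z_l+\sigma_w^\alpha\int G_{l+1}(\tau(y))\mu^{(l)}(dy)<\infty.
\]
For $l=1$ we have $\Sigma_1(G_1)=0$. Assume the claim for $l$. By the proof of Theorem \ref{thm:deep}, $\mu_\bn^{(l)}$ converges in probability to the deterministic law $\mu^{(l)}$. Passing to subsequences, we may assume that both convergences hold almost surely, and argue conditionally on $\cG_l$. The quantity $\Sigma_l(N)$ stays bounded, because it is the sum of the $\alpha$-th powers of the marginal scales of $\mu_\bn^{(l)}$.

By (\ref{eq:Sigma}) and Lemma \ref{lem:coupling} i),
\[
(\log n)\Sigma_{l+1}(G_{l+1})\overset{d}{=}\frac{n\log n}{\nu(n)}\cdot\frac1n\sum_{j=1}^n(W_j+D_j),
\]
where the pairs $(W_j,D_j)$ are iid as $(J/U_1,D)$. Here $J\le K$, $\|D\|_{L^p}\le K$ and $\E J=\Sigma_l(G_l)=(z_l+o(1))/\log n$.

Since $J\to0$ in probability, $D$ converges in distribution to the image of $\mu^{(l)}$ under $\sigma_w^\alpha G_{l+1}\circ\tau$. By uniform integrability, this image has a finite mean $z_{l+1}-z_l$, and $n^{-1}\sum_jD_j$ converges to it in probability. Next, (\ref{eq:J}) gives
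\[
n\PP(W_1>n)\le\E J\to0,\qquad n^{-1}\E[(W_1\wedge n)^2]\le2\E J\to0,
\]
and
\[
\E[W_1\wedge n]=\E[W_1\wedge1]+(\E J)\log n+O(\E J^2)\to z_l .
\]
Thus $n^{-1}\sum_jW_j\to z_l$ in probability, which completes the induction. The first assertion follows from the case $l=L+1$ and (\ref{eq:Sigma}).

Every linear combination of values of $f^\perp$ has the form $\langle t,f(\bX)\rangle$ with $t$ as in the statement, once $0$ and the $\pm e_j$ are included among the inputs. The Cram\'er--Wold device gives the second assertion.
\end{proof}

\subsection{Some examples}

We take $S_\alpha(1)$ parameters throughout. For the ReLU, $\lambda=C_\alpha\sigma_w^\alpha/2$, and $\varphi(v)=v$, $\varphi(-v)=0$ whenever $v\ge0$. By Theorem \ref{thm:deep} and Corollary \ref{cor:explicit}, under joint growth and in $C(\R^d)$,
\[
f(x)\dto\sigma_b\Big(\sum_{q=0}^L\lambda^q\Big)^{1/\alpha}Z_0+\sigma_w\lambda^{L/\alpha}\sum_{j=1}^d\big(Z_{j,+}(x_j)_++Z_{j,-}(x_j)_-\big).
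\]
The depth enters only through two scale factors. The softplus, GELU, SiLU and ELU functions are Lipschitz and differ from the ReLU by a bounded function. They therefore have the same limit, and Theorems \ref{thm:rate} and \ref{thm:second} apply to them.

The second order limit is non-degenerate for every non-affine $\tau$ covered by Subsection \ref{sec:rates}, provided that $d\ge2$. Consider the contrast
\[
\langle t,f(\bX)\rangle=f(e_1+e_2)-f(e_1)-f(e_2)+f(0).
\]
The term $l=L$ of $\sigma(t)^\alpha$ equals
\[
\sigma_w^\alpha\,\E\big|\tau(B_0+B_1+B_2)-\tau(B_0+B_1)-\tau(B_0+B_2)+\tau(B_0)\big|^\alpha,
\]
where $B_0,B_1,B_2$ are independent and $B_1,B_2$ are non-degenerate symmetric Stable RVs. If this vanished, then for some $b$ the continuous function $\tau(b+\cdot)-\tau(b)$ would be additive, and $\tau$ would be affine. So $\sigma(t)>0$. The proof of Theorem \ref{thm:second} and Fatou's lemma then give
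\[
\liminf_{n\to+\infty}\,(\log n)\big(1-\E e^{\ii\langle t,f(\bX)\rangle}\big)\ge\sigma(t)^\alpha>0,
\]
while $\langle t,f_\infty(\bX)\rangle=0$. At fixed depth, the order $1/\log n$ in the first bound of Theorem \ref{thm:rate} is thus attained for all these activation functions, with or without biases.

For $\tau(z)=z^3$, the scaling is $n_l^{-3/\alpha}$ and (\ref{eq:holder}) holds with $\theta=1$. The NN converges in $C(\R^d)$ to a random polynomial $B_0+\sum_jB_jx_j^{3^L}$. By (\ref{eq:cf}), $B_1,\dots,B_d$ are iid symmetric $(\alpha/3^L)$-Stable RVs. If $\sigma_b>0$, then $B_0$ is distributed as a sum of independent symmetric Stable RVs with indices $\alpha,\alpha/3,\dots,\alpha/3^L$, and so it is not Stable.

\section{Discussion}\label{sec:disc}

We have determined the infinitely wide limit of a deep Stable NN under joint growth, as a random function, for sub-linear, linear and super-linear activation functions. Beyond the sub-linear case, each layer is driven by the largest units of the previous one, and each of these is driven by a single weight. This explains why the limit is additive. It also calls for caution in using the limit as a model for a finite ReLU NN: interactions between coordinates fade only like $(\log n)^{-1/\alpha}$, and without biases the width must be exponential in the depth for the approximation to be accurate.

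Several questions are not settled here. Our rates concern exactly Stable parameters and $\gamma=1$; we have no rates for super-linear activation functions. We give the biases the same law as the weights of their layer, so the heavier-tailed biases that \citet{BFF} introduce for $\gamma>1$ are not covered. Finally, when $L/\log n$ tends to a positive constant, we identify the limit only for one input, a homogeneous activation function and no biases. For several inputs we expect a measure-valued jump process for the spectral measure, but we have not proved this.

\appendix
\section{Complementary statements and proofs}

\begin{lemma}[Tightness]\label{lem:tight}
Under the assumptions of Theorem \ref{thm:deep} ii), the laws of $f$ are tight in $C(\R^d)$.
\end{lemma}

\begin{proof}
Fix a cube in $\R^d$. For $\eta\in(0,1]$, let $\|\cdot\|_\eta$ be the sum of the supremum norm and the $\eta$-H\"older seminorm on the cube. Let $\varepsilon_j$ be independent random signs and $u_j$ deterministic functions. By Khintchine's inequality, for every $p\geq2$,
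\[
\Big\|\sum_j\varepsilon_j(u_j(x)-u_j(x'))\Big\|_{L^p}\le K_p\Big(\sum_j\|u_j\|_\eta^2\Big)^{1/2}|x-x'|^\eta ,
\]
and a similar bound holds for the value at one point. Kolmogorov's continuity criterion, with $p>2d/\eta$, gives $\E\|\sum_j\varepsilon_ju_j\|_{\eta/2}^2\le K\sum_j\|u_j\|_\eta^2$.

Let $w_j$ be iid with law in $D_\alpha$, and let $v_j$ be deterministic functions. Separate the terms with $|w_j|\,\|v_j\|_\eta>r$. To the others apply the last inequality, conditionally on the $|w_j|$. By (\ref{eq:tails}),
\begin{equation}\label{eq:holdertail}
\PP\Big(\Big\|\sum_jw_jv_j\Big\|_{\eta/2}>r\Big)\le Kr^{-\alpha}\sum_j\|v_j\|_\eta^\alpha .
\end{equation}
Moreover, (\ref{eq:holder}) implies $\|\tau\circ g\|_{\theta\eta}\le K(1+\|g\|_\eta^\gamma)$.

Regard the $v_j^{(l)}$ in (\ref{eq:rep}) as functions on the cube. Put $\eta_l=(\theta/2)^{l-1}$ and $\mathcal N_l=\sum_j\|v_j^{(l)}\|_{\eta_l}^{\alpha_{l-1}}$. We show by induction that $\mathcal N_l$ is tight; $\mathcal N_1$ is a constant. Condition on $\cG_l$, on the event $\{\mathcal N_l\le R\}$. By the two preceding bounds, the RVs $W_j=\|\tau\circ g_j^{(l)}\|_{\eta_{l+1}}^{\alpha_l}$ satisfy $\PP(W_j>u\mid\cG_l)\le K_Ru^{-1/\rho_l}$. Writing $n=n_l$ and $\nu=\nu_l(n_l)$, in each of the three cases of (\ref{eq:nu}) we get, for $R'\ge1$,
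\[
n\PP(W_1>R'\nu\mid\cG_l)\le K_R(R')^{-1/\rho_l},\qquad \frac n\nu\,\E[W_1\wedge R'\nu\mid\cG_l]\le K_{R,R'} .
\]
Choose first $R$ and then $R'$ large, and apply Markov's inequality. This shows that $\nu^{-1}\sum_{j\le n}W_j$ is tight, and hence so is $\mathcal N_{l+1}$.

By (\ref{eq:holdertail}), $\|f\|_{\eta_{L+1}/2}$ is tight. The Arzel\`a--Ascoli theorem, applied on an increasing sequence of cubes, completes the proof.
\end{proof}

The next statement is a special case of the classical convergence criterion for triangular arrays.

\begin{theorem}[{\citealp[Corollary 15.16]{Kallenberg}}]\label{thm:array}
Let $q_n\to+\infty$ and $b\in\R$. The sum of $q_n$ independent copies of a RV $T_n$ converges in distribution to the law with characteristic function
\[
\exp\Big\{\ii\omega b+\int_0^\infty(e^{\ii\omega y}-1-\ii\omega y1_{y\le1})y^{-2}dy\Big\}
\]
if and only if, for every $a>0$,
\begin{gather*}
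q_n\PP(T_n>a)\to1/a,\qquad q_n\PP(T_n<-a)\to0,\\
q_n\E[T_n;|T_n|\le a]\to b+\log a,\qquad q_n\E[T_n^2;|T_n|\le a]\to a.
\end{gather*}
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
The four conditions hold for $q_n=n$, $T_n=(Y-\log n)/n$ and $b=b_Y$. Hence $n^{-1}\sum_{j\le n}Y_j-\log n$ converges to the law in Theorem \ref{thm:array}; this is the generalized CLT with index $1$.

Now take $q_n=\lfloor\log n\rfloor$ and $T_n=\xi_n-1$. The sum of $q_n$ independent copies of $T_n$ is distributed as
\[
\frac{q_n}{\log(n\log n)}\Big(\frac1{nq_n}\sum_{j\le nq_n}Y_j-\log(nq_n)-\log\frac{\log n}{q_n}\Big),
\]
which converges to the same law. So the four conditions also hold for this choice of $q_n$ and $T_n$.

Split $\E[H(1+T_n)-H(1)]$ according to whether $|T_n|\le a$. On that event use Taylor's formula to second order. Taking $a=1/2$, and bounding the other part by $2\sup|H|\,\PP(|T_n|>1/2)$, gives (\ref{eq:xi1}). For $a\le1/2$, the same splitting shows that every limit point of $q_n\E[H(1+T_n)-H(1)]$ equals
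\[
H'(1)(b_Y+\log a)+\int_a^\infty\big(H(1+y)-H(1)\big)y^{-2}dy+O(a).
\]
Since $\log a=-\int_a^1y^{-1}dy$, letting $a\to0$ gives (\ref{eq:xi2}).
\end{proof}

\end{document}
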